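# Polylogarithmic Approximation of the Evasive Flow Capturing Problem on Two-Way Networks with a Small Tolerance Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Evasive Flow Capturing Problem (EFCP), an authority places stations on a road network, and an unlawful flow escapes if some station-free route stays within its deviation tolerance. We study two-way networks, in which every road has the same length and station cost in both directions. The topology and the number of origin-destination pairs are arbitrary. For $0<\epsilon\le1$, we give a randomized algorithm whose expected running time is polynomial in the input size and $1/\epsilon$. Its solution is compared with the best solution against drivers whose tolerances are $1+\epsilon$ times larger. On $n$ nodes, it loses a factor $g\,\epsilon^{-1}\mathrm{polylog}(n/\epsilon)$ on station cost and a factor $8\lambda_{\max}$ on damage. Here $\lambda_{\max}$ is the largest tolerance, and $g$ is at most logarithmic in the ratio between the largest and smallest limits on route length. The same cost factor and margin hold for undirected length-bounded multicut. Unless $\mathrm{NP}\subseteq\mathrm{ZPP}$, neither the margin nor the two-way assumption can be dropped.

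*Key words:* evasive flow capturing, length-bounded multicut, approximation algorithms, projection, randomized rounding

## 1. Introduction

This paper gives a polynomial-time algorithm with a performance guarantee for the Evasive Flow Capturing Problem (EFCP) on two-way networks. In this problem, an authority pays for stations and for the damage caused by the flows it fails to intercept. A flow is intercepted only if the stations block all routes of length at most $\lambda$ times its shortest distance.

The EFCP was introduced by Marković, Ryzhov, and Schonfeld (2015), whose model enumerates these routes. Arslan, Jabali, and Laporte (2018) replaced enumeration with a pathcut model solved by branch-and-cut. Their experiments show that the difficulty rises sharply as $\lambda$ moves from 1.0 to 1.2. Bogyrbayeva and Kwon (2021) studied pessimistic variants. These works leave open whether any relaxation can provably control the cost of evasion in polynomial time.

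The combinatorial core of the EFCP is length-bounded multicut. Without length bounds, undirected multicut has a logarithmic approximation (Garg, Vazirani, and Yannakakis 1996). With length bounds, much less is known.

For one pair and unit lengths, Baier et al. (2010) obtained the ratio $O(n^{2/3})$ and a matching gap for the path relaxation. Chlamtáč and Kolman (2020) improved the ratios for node deletion under small length bounds. Under the Unique Games Conjecture, cost and length cannot both be approximated within constant factors, even for one pair in an undirected graph (Lee 2017).

For many pairs, the published ratios that we know are linear in a parameter that can be polynomial in $n$, such as the number of edges on a tolerated path (Kuhnle, Crawford, and Thai 2018, Fan et al. 2020). Recent advances concern bounded treewidth (Etgar, Gilbert, and Tucker-Foltz 2026) and integer programming formulations (Croella et al. 2026). Work on length-constrained expanders uses fractional cuts because of the large gaps for integral ones (Bodwin et al. 2025).

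Relaxing the length bounds is a natural way around these obstacles. In the EFCP, however, the relaxation must be small. When drivers accept detours of 20%, a guarantee that loses even a factor of two in length says little. We therefore ask for a margin of only $1+\epsilon$. Our contributions are the following:

- We prove a polylogarithmic guarantee with margin $1+\epsilon$ for any number of origin-destination (OD) pairs on any two-way network (Theorems 1 and 2 give the exact factors). To our knowledge, no subpolynomial ratio with such a margin has been published, even for one pair.
- We introduce a formulation with distance-threshold variables, together with a procedure that either rounds a fractional point or separates it.
- We show that the margin and the two-way assumption are necessary, and that the relaxation of the pathcut model has a linear gap even with the margin.

Several ingredients are borrowed. The alternative between rounding and separating goes back to Carr et al. (2000). Exponential shifts are used as in Miller et al. (2015), and interpolation between random centers follows the spirit of Lee and Naor (2005). Our threshold inequalities are related to the triangle inequalities of probabilistic metric spaces (Schweizer and Sklar 1983).

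Section 2 defines the problem and states the results. Section 3 contains the algorithm and its analysis, Section 4 the lower bounds, and Section 5 the conclusions.

## 2. Formal Problem Definition

Let $G=(V,A)$ be a network with $n\ge2$ nodes and no parallel arcs. Arc $a$ has a length $d_a>0$ and a station cost $w_a\ge0$. Each flow $f\in F$ has an origin $s_f$, a destination $t_f\ne s_f$ reachable from it, a tolerance $\lambda_f\ge1$, and a damage $c_f\ge0$ per unit of distance. All data are rational.

For a set $X\subseteq A$ of stations, let $\xi_f(X)$ be the length of a shortest $s_f$–$t_f$ path avoiding $X$. The length limit of $f$ is $\bar\lambda_f=\lambda_f\xi_f(\emptyset)$. For $\epsilon\ge0$, define

$$D_\epsilon(X)=\sum_{f:\ \xi_f(X)\le(1+\epsilon)\bar\lambda_f}c_f\,\xi_f(X),\qquad z_\epsilon(X)=w(X)+D_\epsilon(X).$$

The EFCP is to minimize $z_0$. The function $z_\epsilon$ is the same objective for drivers with tolerances $(1+\epsilon)\lambda_f$.

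The network is *two-way* if every arc has a reverse arc with the same length and station cost. A station still controls only its own direction.

Let $\lambda_{\max}=\max_f\lambda_f$, and let $g$ be the number of distinct values of $\lfloor\log_2\bar\lambda_f\rfloor$. Thus $g\le2+\log_2(\max_f\bar\lambda_f/\min_f\bar\lambda_f)$. In both theorems, $0<\epsilon\le1$ and

$$\Gamma=O\big(\epsilon^{-1}\log^{62}(n/\epsilon)\big).$$

The guarantees always hold, and the expected running time is polynomial in the input size and $1/\epsilon$.

**Theorem 1.** *On a two-way network, one can compute $X\subseteq A$ such that, for every $X^*\subseteq A$,*

$$z_0(X)\le16g\Gamma\,w(X^*)+8\lambda_{\max}D_\epsilon(X^*).$$

We derive this from a result on undirected graphs. Write $d_S$ for the distance after deleting an edge set $S$.

**Theorem 2.** *Consider an undirected graph $(V,E)$ with positive lengths and nonnegative costs, and pairs $(s_f,t_f)$ with arbitrary limits $\bar\lambda_f>0$ and penalties $\varpi_f\ge0$. One can compute $S\subseteq E$ such that, for every $S^*\subseteq E$,*

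$$w(S)+\sum_{f:\ d_S(s_f,t_f)\le\bar\lambda_f}\varpi_f\ \le\ 8g\Gamma\,w(S^*)+4\sum_{f:\ d_{S^*}(s_f,t_f)\le(1+\epsilon)\bar\lambda_f}\varpi_f .$$

Large penalties give the statement for length-bounded multicut. All distances can be raised above $\bar\lambda_f$ at a cost of at most $8g\Gamma$ times the minimum cost of raising them above $(1+\epsilon)\bar\lambda_f$.

## 3. Methodology

Section 3.1 presents the formulation. Section 3.2 shows that certain coarse edge sets, called barriers, suffice for the margin $1+\epsilon$. Sections 3.3–3.5 explain how to round one fractional distance label when barriers for shorter distances are available. Section 3.6 uses these rounded labels to build barriers for longer distances. Section 3.7 completes the proofs.

### 3.1. A Distance-Threshold Formulation

We work in the setting of Theorem 2 and treat the $g$ classes of pairs separately. Fix a class with $\Lambda\le\bar\lambda_f<2\Lambda$. With $\tau=\epsilon\Lambda/(4n)$, put

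$$\ell_e=\lceil\min\{d_e,5\Lambda\}/\tau\rceil\ge1,\qquad L_f=\lfloor\bar\lambda_f/\tau\rfloor+n\le9n/\epsilon .$$

A simple path of original length at most $\bar\lambda_f$ has $\ell$-length at most $L_f$. A path of original length above $(1+\epsilon)\bar\lambda_f$ has $\ell$-length above $L_f+2n$. From now on, lengths refer to $\ell$, and $\mathrm{dist}_S$ is the corresponding distance after deleting $S$.

Let $N=2^k$ be the least power of two that is at least $C_0(n/\epsilon)^3$. The absolute constant $C_0$ is large enough for comparisons such as $O(k^{23})\le k^{24}$ to hold. Let $M$ be the power of two in $[16k,32k)$, and set

$$K=5k^3,\quad K_1=6k^5,\quad\alpha=k^{32},\quad\beta=k^{28},\quad\gamma=k^{-39},\quad\Gamma=400k^{62}/\epsilon .$$

Each $S\subseteq E$ defines an *integer point* $(x,q)$ by

$$x_e=\mathbf 1[e\in S],\qquad q(u,v,r)=\mathbf 1[\mathrm{dist}_S(u,v)>r]\quad(r=0,\dots,N).$$

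Let $\mathcal P$ be the convex hull of these points. For an integer $J\ge1$, write

$$Q_J(u,v,r)=\sum_{h=0}^{J-1}q(u,v,r+h).$$

At an integer point this equals $\min\{J,(\mathrm{dist}_S(u,v)-r)^+\}$. Since $y\mapsto\min\{J,y^+\}$ is nondecreasing and subadditive, the following constraints are valid for $\mathcal P$ whenever their indices are in range:

$$0\le x_e\le1,\quad 0\le q(u,v,r+1)\le q(u,v,r)=q(v,u,r)\le1,\quad q(u,u,0)=0,\tag{1}$$

$$q(u,v,\ell_e)\le x_e\qquad(e=uv\in E),\tag{2}$$

$$Q_J(u,v',r+r')\le Q_J(u,v,r)+Q_J(v,v',r').\tag{3}$$

The objective is

$$\mathrm{obj}(x,q)=4\Gamma\sum_ew_ex_e+2\sum_f\varpi_f\big(1-q(s_f,t_f,L_f+2n)\big).\tag{4}$$

Until Section 3.7, we fix a point satisfying (1)–(3) and put $\bar x_e=\max\{x_e,1/N\}$.

### 3.2. Barriers

Let $J\le2n$ be a power of two, and let $\kappa\in\{1,2^{-1},\dots,2^{-k}\}$.

**Definition 1.** A set $B\subseteq E$ is a *$(J,\kappa)$-barrier* if $\mathrm{dist}_B(u,v)\le J/\beta$ implies $q(u,v,J)\le\kappa$.

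A single barrier loses the large factor $\beta$ in length. Using barriers at all scales removes this loss.

**Proposition 1.** *Let $\kappa$ be the largest power of two not exceeding $\epsilon/(100k\beta)$. Suppose that $S$ contains all edges with $x_e>\kappa$ and a $(J,\kappa)$-barrier for every $J$. Then $\mathrm{dist}_S(s_f,t_f)>L_f$ whenever $q(s_f,t_f,L_f+2n)\ge1/2$.*

*Proof.* For a $u$–$v$ path $P$ avoiding $S$ with $\ell(P)\le9n/\epsilon$, write $Q_J(P)=Q_J(u,v,\ell(P))$. We prove by induction on $i$ that, for $J=2^i\le2n$,

$$Q_J(P)\le\kappa\big((1+4\beta i)\ell(P)+J\big).\tag{5}$$

For $i=0$, constraints (2) and (3) give $Q_1(P)\le\sum_{e\in P}x_e\le\kappa\ell(P)$.

To pass from $J$ to $2J$, split $P$ greedily into maximal subpaths of length at most $J/\beta$ and single longer edges. Two consecutive pieces have total length above $J/\beta$, so there are at most $2\beta\ell(P)/J+1$ pieces.

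A single edge $P'$ satisfies $Q_{2J}(P')\le2J\kappa$. A short piece $P'$ satisfies $Q_{2J}(P')\le Q_J(P')+J\kappa$ by the barrier property. In both cases,

$$Q_{2J}(P')\le\kappa\big((1+4\beta i)\ell(P')+2J\big).$$

Summing over the pieces with (3) proves (5) for $2J$.

Finally, let $P$ be an $s_f$–$t_f$ path avoiding $S$ with $\ell(P)\le L_f$, and take $J\in[n,2n)$. Then

$$q(s_f,t_f,L_f+2n)\le Q_J(P)/J\le40k\beta\kappa/\epsilon<1/2.\qquad\square$$

### 3.3. Two Randomized Tools

Let $\rho$ be a pseudometric on $V$, possibly with infinite values. Draw independent exponential *shifts* $\delta_c$ of mean one for $c\in V$, and define

$$\Phi(v)=\min_c\{\rho(c,v)-\delta_c\},\qquad\mathrm{gap}_c(v)=\rho(c,v)-\delta_c-\Phi(v).$$

Each $\mathrm{gap}_c$ is nonnegative and 2-Lipschitz for $\rho$. Since $\Phi\le0$, we also have $\rho(c,v)\le\delta_c+\mathrm{gap}_c(v)$.

**Lemma 1** (Miller et al. 2015; see Elkin and Neiman 2017, Lemma 1). *For $a>0$ and an integer $h\ge0$, the probability that more than $h$ nodes $c$ satisfy $\mathrm{gap}_c(v)\le a$ is at most $(1-e^{-a})^h$.*

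The second tool is a *staircase* with period $\Pi$ and ramp width $\chi\in(0,\Pi]$. Draw an *offset* $\sigma$ uniformly from $[0,1)$, and consider the grid $(\sigma+\mathbb Z)\Pi$. If $y_0$ is the last grid point not exceeding $y$, put

$$H(y)=y_0+\Pi\min\{1,(y-y_0)/\chi\}.$$

**Lemma 2.** *Let $y$ and $y'$ be fixed reals.*

*(a) $|H(y)-y|\le\Pi$.*

*(b) $|H(y)-H(y')|$ is at most $(\Pi/\chi)|y-y'|$ and has expectation $|y-y'|$.*

*(c) Let $H'$ have the same grid and ramp width $\chi'$, and put $h=|y-y'|+\max\{\chi,\chi'\}$. Then $|H(y)-H'(y')|$ is at most $h+\Pi$, has expectation at most $h$, and is nonzero with probability at most $h/\Pi$.*

*Proof.* Part (a) is immediate. The function $H$ is continuous and nondecreasing. At a given point, its slope is $\Pi/\chi$ with probability $\chi/\Pi$ and zero otherwise, which gives (b).

For (c), view each staircase as a sum of ramps of height $\Pi$. Two corresponding ramps contribute differently only if their grid point lies in the interval of length $h$ ending at $\max\{y,y'\}$. This interval contains at most $h/\Pi+1$ grid points, and $h/\Pi$ in expectation. $\square$

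### 3.4. An Auxiliary Linear System

In this section and the next, fix:

- a node $o$;
- a power of two $b=2^I$ with $M<b\le2n$;
- an integer $T\in[b,N-b]$;
- a number $\mu\in(0,9]$.

We wish to round the label $\phi$ on the set $U$, where

$$\phi(v)=Q_b(o,v,T),\qquad U=\{v:q(o,v,T-b)\le\mu\}.$$

Put $r_i=2^i/M$. We assume that an $(r_i,2^{-j})$-barrier $B_{ij}$ is given for all $i,j$ with $M<2^i\le b$ and $0\le j<k$.

Let $j_0$ be the least nonnegative integer with $2^{-j_0}\le\mu$, so that $\mu\le9\cdot2^{-j_0}$. We assume $j_0<k$; the other case is treated in Proposition 3. A *position* is a pair $(i,j)$ with $M<2^i\le b$ and $j_0\le j<k$. There are at most $k^2$ positions.

#### 3.4.1. Centers

For each position, draw independent shifts for the pseudometric $(k+1)\beta\,\mathrm{dist}_{B_{ij}}/r_i$. Let $\theta^{ij}(v)$ be the distribution on nodes $c$ proportional to $(k^{-2}-\mathrm{gap}_c(v))^+$.

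Let $\theta(v)$ be the product of these distributions. It is a distribution on *center vectors* $\mathbf c=(c_{ij})$, and we call its support $\mathcal C(v)$. Put $\mathcal C=\bigcup_{v\in U}\mathcal C(v)$.

By Lemma 1, the support size of $\theta^{ij}(v)$ has second moment at most $\sum_{h\ge0}(2h+1)k^{-2h}\le1+4k^{-2}$. Independence gives

$$\mathbb E\,|\mathcal C(v)|^2\le e^4.\tag{6}$$

We *abort* if a shift exceeds $k$, if some $\theta^{ij}(v)$ has more than $k$ points in its support, or if some $|\mathcal C(v)|$ exceeds $N$. This has probability $O(nk^2/N)$.

Otherwise, $\mathbf c\in\mathcal C(v)$ implies $\mathrm{dist}_{B_{ij}}(c_{ij},v)\le r_i/\beta$, and hence $q(c_{ij},v,r_i)\le2^{-j}$. Define

$$\omega_j(\mathbf c,v)=\sum_iq(c_{ij},v,r_i)\quad(j_0\le j<k),\qquad\omega_{j_0-1}(\mathbf c,v)=q(o,v,T-b).$$

It follows that

$$\omega_j(\mathbf c,v)\le k2^{-j}\qquad(v\in U,\ \mathbf c\in\mathcal C(v),\ j_0-1\le j<k).\tag{7}$$

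Now consider an edge $e=uv\notin B_{ij}$. The unnormalized weights at $u$ and $v$ differ in at most $2k$ coordinates, each by $O(k^2\beta\ell_e/2^i)$. Their totals are at least $k^{-2}$. The total variation distance therefore satisfies

$$\mathrm{TV}\big(\theta^{ij}(u),\theta^{ij}(v)\big)=O(k^5\beta\ell_e/2^i).\tag{8}$$

#### 3.4.2. The system

Build a binary tree whose nodes $t$ have a *scale* $i(t)$ and a *level* $j(t)$. The root is at $(I,j_0)$. A node $t$ at position $(i,j)$ has a child $t0$ at $(i-1,j)$ and a child $t1$ at $(i,j+1)$. Nodes with $2^i=M$ or $j=k$ are leaves.

Every node has depth $|t|\le2k$, so the tree has at most $2N^2$ nodes. We write $t'\succeq t$ if $t'$ is $t$ or a descendant of $t$.

For $\mathbf c\in\mathcal C$ and $v\in U$, introduce nonnegative variables $\phi_t^{\mathbf c}(v)$ and $m_t^{\mathbf c}$, with $m_t^{\mathbf c}=0$ at the leaves. Two center vectors share the variable $\phi_t(v)$ if they agree at the positions of all proper ancestors of $t$. They share $m_t$ if they also agree at the position of $t$.

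We omit the superscript and impose the following for every $\mathbf c\in\mathcal C$, every $v\in U$ and every internal node $t$:

$$\phi_{\rm root}(v)=Q_b(o,v,T),\quad\phi_t(v)=\phi_{t0}(v)+\phi_{t1}(v),\quad\phi_{t0}(v)\le2^{i(t)-1}m_t,\tag{9}$$

$$m_{t'}\le m_t\quad(t'\succeq t0),\qquad\sum_{t'\succeq t0}m_{t'}\le Km_t,\tag{10}$$

$$\sum_{t':\,j(t')=j}m_{t'}\le K\big(\omega_{j-1}(\mathbf c,v)+\omega_j(\mathbf c,v)\big)\qquad(j_0\le j<k).\tag{11}$$

For every edge $e=uv$ inside $U$, in both orientations, and for $j_0\le j<k$, we also impose

$$\sum_{t:\ j(t)=j,\ 2^{i(t)}>M\ell_e}2^{-i(t)}\,|\phi_{t1}(u)-\phi_{t1}(v)|\le K\big(x_e+\omega_j(\mathbf c,u)\big).\tag{12}$$

After linearizing the absolute values, this is a linear system of polynomial size in $(x,q)$ and the new variables.

**Proposition 2.** *Every integer point extends to a solution of (9)–(12).*

*Proof.* Let $S$ define the point, and put $\pi(v)=\min\{N,\mathrm{dist}_S(o,v)\}$. Then $|\pi(u)-\pi(v)|\le\mathrm{dist}_S(u,v)$.

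Given $\mathbf c$, assign to each position the window

$$Z_{ij}=[\pi(c_{ij})-R_{ij},\ \pi(c_{ij})+R_{ij}),\qquad R_{ij}=2(2k-j)r_i.$$

Note that $2r_i<R_{ij}\le2^i/4$. Put $W_{\rm root}=[T,T+b)$. For $t$ at position $(i,j)$, put

$$W_{t0}=W_t\cap Z_{ij},\qquad W_{t1}=W_t\setminus Z_{ij}.$$

Each $W_t$ has measure at most $2^{i(t)}$. Let $\phi_t(v)$ be the measure of $W_t\cap(-\infty,\pi(v))$, and let $m_t=\mathbf 1[W_{t0}\ne\emptyset]$. These values respect the sharing of variables and satisfy (9).

The windows cut $W_{\rm root}$ into at most $2k^2+1$ cells, and every $W_t$ is a union of cells. Nodes of equal depth have disjoint sets. Hence *at most $(2k^2+1)(2k+1)\le K$ nodes have $W_t\neq\emptyset$*. This proves (10) and bounds the left-hand sides of (11) and (12) by $K$. It remains to show that these left-hand sides vanish when the right-hand sides do.

For (11), suppose that $\omega_{j-1}=\omega_j=0$, and let $t$ be at position $(i,j)$.

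- If $j=j_0$, then $\pi(c_{ij})\le T-b+r_i$, so $Z_{ij}$ lies below $T$.
- If $j>j_0$, then $W_t$ misses $Z_{i',j-1}$ for some $i'\ge i$. The midpoints of $Z_{ij}$ and $Z_{i',j-1}$ are both within $r_{i'}$ of $\pi(v)$, and $R_{ij}\le R_{i',j-1}-2r_{i'}$. Hence $Z_{ij}\subseteq Z_{i',j-1}$.

In both cases $m_t=0$.

For (12), suppose that $x_e=\omega_j(\mathbf c,u)=0$, and let $t$ be at position $(i,j)$ with $\ell_e<r_i$. Both $\pi(u)$ and $\pi(v)$ are within $2r_i$ of $\pi(c_{ij})$. The interval between them lies in $Z_{ij}$ and thus misses $W_{t1}$. $\square$

We solve (9)–(12) at the current point. If the system is infeasible, the Farkas lemma gives a violated inequality in $(x,q)$, which is valid for $\mathcal P$ by Proposition 2. A basic Farkas certificate has polynomial encoding length, independently of the current point. We then *stop with a cut*. Otherwise, we fix a solution.

### 3.5. Rounding a Distance Label

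The system splits $\phi$ into pieces, and $m_t$ measures how often a piece matters. We pass each piece through a staircase that is nonconstant with a correspondingly small probability.

For $\mathbf c\in\mathcal C$, define

$$p_t=\max\{m_{t'}+2^{-|t'|}/N:\ t'\in\{t,t1,t11,\dots\}\}.$$

We call $\{t,t1,t11,\dots\}$ the *chain* of $t$. All its nodes have the same scale. By (10), $p$ does not increase from parent to child. We need two further estimates:

$$\sum_{t'\succeq t}p_{t'}\le K_1p_t,\tag{13}$$

$$\sum_{t\in\mathcal A}p_t=O(k^42^{-j})\quad\text{for each antichain $\mathcal A$ of nodes of level at least $j$}\quad(j_0\le j\le k).\tag{14}$$

To prove (13), note that the subtree of $t$ consists of its chain, which has at most $k+1$ nodes, and the subtrees of their 0-children. By (10), the values $m_{t'}$ in this subtree sum to at most $(k+1)(K+1)p_t$. The terms $2^{-|t'|}/N$ sum to at most $(2k+1)p_t$. Each node belongs to at most $k+1$ chains, and (13) follows.

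To prove (14), choose $v\in U$ with $\mathbf c\in\mathcal C(v)$. By (7) and (11), the values $m_{t'}$ at level $j'$ sum to at most $3kK2^{-j'}$. All terms $2^{-|t'|}/N$ together sum to at most $(2k+1)2^{-k}$. The chains of the nodes of $\mathcal A$ are disjoint, and (14) follows.

Write $\hat t$ for the parent of $t$. Give the root a fictitious parent with $p$-value $p_0=k^{15}\mu$. By (14), $p_{\rm root}\le p_0$.

Draw one independent offset for each tree node, and use the same offsets for all $\mathbf c$ and $v$. Let $H_t$ be the staircase with that offset and with

$$\Pi=\gamma2^{i(t)}p_{\hat t},\qquad\chi=\gamma2^{i(t)}p_t.$$

The *evaluation* at $(\mathbf c,v)\in\mathcal C\times U$ proceeds from the leaves upward:

$$\Psi_t=\begin{cases}\phi_t(v)&\text{if $t$ is a leaf,}\\ Y_{t0}+Y_{t1}&\text{otherwise,}\end{cases}\qquad Y_t=H_t(\Psi_t).$$

Its output is $Y^{\mathbf c}(v)=Y_{\rm root}$. By (9), Lemma 2(a) and (13),

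$$|\Psi_t-\phi_t(v)|\le2K_1\gamma2^{i(t)}p_t.\tag{15}$$

The rounded label is

$$\psi(v)=\mathbb E_{\mathbf c\sim\theta(v)}\,Y^{\mathbf c}(v).$$

The next lemma controls the effect of changing an evaluation.

**Lemma 3.** *Consider two evaluations, the second marked by primes. Choose a set of tree nodes, called sources, that meets each root-leaf path exactly once and does not depend on the offsets. Suppose that $p_t=p'_t$ at all proper ancestors of sources. Put*

$$h_s=\frac{|\phi_s-\phi'_s|}{\gamma2^{i(s)}}+(2K_1+1)(p_s+p'_s).$$

*(a) Every source satisfies $|Y_s-Y'_s|\le\gamma2^{i(s)}(h_s+p_{\hat s})$.*

*(b) Divide the sources, independently of the offsets, into rare and small ones. Suppose that every small source always satisfies $|Y_s-Y'_s|\le Zp_{\hat s}$. Then*

$$\Pr\big[|Y_{\rm root}-Y'_{\rm root}|>60k^2K_1Zp_0\big]\le N^{-2}+\frac{2k+1}{p_0}\sum_{s\text{ rare}}h_s.$$

*Proof.* By (15), Lemma 2(c) applies at each source with $h\le\gamma2^{i(s)}h_s$. This proves (a).

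For (b), consider a hybrid computation in which small sources output $Y'_s$ and rare sources output $Y_s$. Above the sources, both evaluations use the same rules, and the hybrid uses them too. We compare the hybrid with each evaluation.

In either comparison, let $\Delta_t$ be the absolute difference between the outputs of $t$. If $t$ is above the sources, the difference between its inputs is $\Delta_t^{\rm in}\le\Delta_{t0}+\Delta_{t1}$. This quantity is independent of the offset of $t$.

*Rare sources.* Compare the hybrid with the second evaluation. Put

$$a_t=p_{\hat t}\Pr[\Delta_t>0],\qquad e_t=\frac{\mathbb E\Delta_t}{\gamma2^{i(t)}}.$$

Both vanish at small sources. By Lemma 2(c), both are at most $h_s$ at a rare source $s$. Above the sources, parts (b) and (c) of Lemma 2 give

$$e_t\le e_{t0}+e_{t1},\qquad a_t\le a_{t0}+a_{t1}+e_t.$$

A source has at most $2k$ proper ancestors, so $a_{\rm root}\le(2k+1)\sum_{s\text{ rare}}h_s$. This accounts for the second term of the bound.

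*Small sources.* Compare the first evaluation with the hybrid. We may assume $Z>0$. Put $\Xi=30kK_1Z$ and

$$y_t=\mathbb E\exp\big(\Delta_t/(\Xi p_{\hat t})\big)-1.$$

At a source, $y_s\le1/(15kK_1)$.

Above the sources, Lemma 2(b) gives $\Delta_t/p_{\hat t}=\zeta\Delta_t^{\rm in}/p_t$. Here $\zeta\in[0,1]$ has mean $p_t/p_{\hat t}$ conditionally on the offsets below $t$. We have $e^{\zeta z}-1\le\zeta(e^z-1)$, and the two subtrees of $t$ use independent offsets. Therefore

$$p_{\hat t}\,y_t\le p_t\,(y_{t0}+y_{t1}+y_{t0}y_{t1}).\tag{16}$$

We prove from the sources upward that

$$p_{\hat t}\,y_t\le\frac{(1+1/k)^{2k-|t|}}{15kK_1}\sum_{\text{sources }s\succeq t}p_{\hat s}.$$

Suppose this holds for both children of $t$. By (13), each of their sums is at most $2K_1p_t$, so $y_{t0},y_{t1}\le2e^2/(15k)\le1/k$. The right-hand side of (16) is then at most $(1+1/k)p_t(y_{t0}+y_{t1})$, which completes the induction.

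In particular, $y_{\rm root}\le1$. Markov's inequality gives $\Pr[\Delta_{\rm root}>2k\Xi p_0]\le2e^{-2k}\le N^{-2}$. $\square$

Call an edge $e=uv$ inside $U$ *steep* if $|\psi(u)-\psi(v)|>k^{24}\mu\ell_e$.

**Proposition 3.** *The procedure runs in polynomial time and aborts with probability $O(nk^2/N)$. Unless it aborts or stops with a cut, it returns $\psi$ with $|\psi-\phi|\le b\mu/k^2$ on $U$. For each edge $e$ inside $U$ with $\ell_e<b/M$, the probability that $\psi$ is returned and $e$ is steep is at most*

$$O(1/\mu)\Big(k^{29}\bar x_e+k^{-5}\sum_{i,j}2^{-j}\,\mathbf 1[e\in B_{ij}]\Big).\tag{17}$$

*Proof.* If $j_0\ge k$, then $\mu<2/N$ and (17) is trivial. We return $\psi=\phi$ in this case. Otherwise, (15) and Lemma 2(a) give

$$|\psi-\phi|\le(2K_1+1)\gamma bp_0\le b\mu/k^2.$$

Fix $e=uv$, and let $j_e$ be the least integer with $2^{-j_e}\le\bar x_e$. Then $j_e\le k$. If $j_e\le j_0$, then $\bar x_e\ge\mu/9$ and (17) is again trivial. So assume $j_e>j_0$. Condition on the shifts and on the solution of (9)–(12), leaving only the offsets random.

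*Step 1: changing the node.* For $\mathbf c\in\mathcal C(u)$, compare the evaluations at $(\mathbf c,u)$ and $(\mathbf c,v)$. They have the same $p$-values.

On each root-leaf path, take as source the first node with $2^{i(t)}\le M\ell_e$ or $j(t)=j_e$. Such a node exists because $\ell_e\ge1$, and it is not the root.

A source of the first kind is a 0-child, and we declare it small. By (9), $|\phi_s(u)-\phi_s(v)|\le2^{i(s)}p_{\hat s}$. Lemma 3(a) therefore allows $Z=2M\ell_e$.

A source of the second kind is a 1-child, and we declare it rare. By (14), the $p$-values of the rare sources sum to $O(k^4\bar x_e)$. By (12) with $j=j_e-1$ and (7),

$$\sum_{s\text{ rare}}2^{-i(s)}|\phi_s(u)-\phi_s(v)|=O(k^4\bar x_e).$$

Thus $\sum_{s\text{ rare}}h_s=O(k^{43}\bar x_e)$. By Lemma 3(b), except with probability $O(k^{29}\bar x_e/\mu)$,

$$|Y^{\mathbf c}(u)-Y^{\mathbf c}(v)|=O(k^{23}\mu\ell_e).\tag{18}$$

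*Step 2: changing the centers.* For $\mathbf c\in\mathcal C(u)$ and $\mathbf c'\in\mathcal C(v)$, compare the evaluations at $(\mathbf c,v)$ and $(\mathbf c',v)$. Call a position *dirty* if $c_{ij}\ne c'_{ij}$.

On each root-leaf path, take as source the first node that is a leaf, lies at a dirty position, or has $p_t\ne p'_t$. By the sharing of variables, $\phi_s=\phi'_s$ at every source. A leaf source has $Y_s=Y'_s$, and we declare it small.

Let $s$ be any other source. Its chain contains a node at a dirty position. Indeed, otherwise all $m$-values on the chain would agree, so $p_s=p'_s$ and $s$ would not be a source. Let $\bar s$ be the first such node. Then

$$\max\{p_s,p'_s\}=\max\{p_{\bar s},p'_{\bar s}\}.$$

This is trivial if $\bar s=s$. If $\bar s\neq s$, it holds because $p_s\ne p'_s$ while the $m$-values preceding $\bar s$ on the chain agree.

Let $(i,j)$ be the position of $\bar s$, so that $i(s)=i$. Declare $s$ rare if $e\in B_{ij}$, and small otherwise. By Lemma 3(a), we may take

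$$Z(\mathbf c,\mathbf c')=(4K_1+3)\gamma\sum_{(i,j)\text{ dirty},\ e\notin B_{ij}}2^i.$$

Distinct sources have distinct nodes $\bar s$, and the nodes at one position form an antichain. Applying (14) to both center vectors gives

$$\sum_{s\text{ rare}}h_s=O(k^9)\sum_{i,j}2^{-j}\mathbf 1[e\in B_{ij}].$$

By Lemma 3(b), except with a probability bounded by (17),

$$|Y^{\mathbf c}(v)-Y^{\mathbf c'}(v)|=O(k^{22}\mu)\,Z(\mathbf c,\mathbf c').\tag{19}$$

*Step 3: averaging.* Suppose that (18) and (19) hold for all $\mathbf c\in\mathcal C(u)$ and $\mathbf c'\in\mathcal C(v)$. Couple $\theta(u)$ and $\theta(v)$ optimally in each coordinate. By (8), under this coupling,

$$\mathbb E\,Z(\mathbf c,\mathbf c')=O(k^5\gamma)\cdot k^2\cdot O(k^5\beta\ell_e)=O(k\ell_e).$$

Averaging (18) and (19) yields $|\psi(u)-\psi(v)|=O(k^{23}\mu\ell_e)$, so $e$ is not steep.

There are at most $2|\mathcal C(u)||\mathcal C(v)|$ comparisons. By (6) and the Cauchy–Schwarz inequality, this number has bounded expectation over the shifts. A union bound proves (17). $\square$

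### 3.6. Construction of the Barriers

We build barriers $B(J,\kappa)$ in increasing order of $J$, with fresh randomness at every step. If the run aborts or stops with a cut, all unfinished barriers are regarded as empty.

**Proposition 4.** *A randomized polynomial-time procedure aborts with probability at most $1/8$, and otherwise stops with a cut or returns a $(J,\kappa)$-barrier $B(J,\kappa)$ for every $J$ and $\kappa$. For each edge,*

$$\Pr[e\in B(J,\kappa)]\le\alpha\bar x_e/\kappa.\tag{20}$$

*Proof.* For $J<\beta$, the empty set is a barrier, since all lengths are at least one. Assume that $J\ge\beta$.

*Construction.* Let $\rho(u,v)$ be the least integer $\nu\in[0,M)$ such that

$$q(u,v,\nu J/M)\le\nu\kappa/M,$$

and let $\rho(u,v)=M$ if there is none. By (1) and (3), $\rho$ is a pseudometric. Draw shifts for $\rho$, and abort if one exceeds $k$.

Put $b=J/M^2$. For integers $0\le\nu\le k$ and $0\le h\le M$, define

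$$T_{\nu h}=(\nu+1)J/M-hb,\qquad\mu_{\nu h}=2^h(\nu+1)\kappa/M.$$

If $\mu_{\nu h}<1$, then $h<2k$. For every $c\in V$ and every such pair $(\nu,h)$, apply Proposition 3 with

$$o=c,\qquad T=T_{\nu,h+1},\qquad\mu=9\mu_{\nu h}.$$

The barriers that it needs have already been built. Let $B(J,\kappa)$ consist of:

- all edges with $x_e>\kappa/M$;
- all edges $uv$ of length at most $J/\beta$ that are steep in a call whose node $c$ satisfies $\mathrm{gap}_c(u),\mathrm{gap}_c(v)\le2$.

*Barrier property.* Let $P$ be a path of length at most $J/\beta$ avoiding $B(J,\kappa)$. Each edge of $P$ has $\ell_e<b/M$ and $x_e\le\kappa/M$, so its ends are at $\rho$-distance at most one.

Choose a node $v_0$ of $P$ minimizing $\Phi$, and a node $c$ with $\mathrm{gap}_c(v_0)=0$. Put $\nu=\rho(c,v_0)\le k$, and omit $\nu$ from the subscripts. Call $v$ *exposed* if $q(c,v,T_h)>\mu_h$ for some $h\in\{0,\dots,M\}$.

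The node $v_0$ is not exposed, since $T_h\ge\nu J/M$. A node $v$ that is not exposed has $\rho(c,v)\le\nu+1$, as seen by taking $h=0$. If $P$ has no exposed node, its ends $u,v$ therefore satisfy $\rho(u,v)\le2k+2<M$. This gives $q(u,v,J)\le\kappa$, as required.

Suppose instead that $P$ has an exposed node. Walk from $v_0$ toward it, and let $v_1$ be the first exposed node encountered, with index $h$. Then $\mu_h<1$. Let $P'$ be the subpath from $v_0$ to $v_1$, and consider the call with parameters $(c,\nu,h)$.

Every node $v$ of $P'$ has $\rho(c,v)\le\nu+2$ and $\Phi(v)\ge\Phi(v_0)=\nu-\delta_c$. Hence $\mathrm{gap}_c(v)\le2$.

Every node of $P'$ also lies in the set $U$ of this call. The nodes before $v_1$ satisfy $q(c,v,T_{h+2})\le4\mu_h$. If $v^-$ precedes $v_1$, then (2) and (3) give

$$q(c,v_1,T_{h+2})\le q(c,v^-,T_{h+3})+\kappa/M\le9\mu_h.$$

It follows that no edge of $P'$ is steep in this call. By Proposition 3,

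$$\phi(v_1)-\phi(v_0)\le2b\mu/k^2+k^{24}\mu J/\beta=O(b\mu/k^2).$$

On the other hand, $\phi(v_1)\ge b\,q(c,v_1,T_h)>b\mu_h$, whereas $\phi(v_0)\le b\nu\kappa/M\le b\mu_h\nu/(\nu+1)$. The difference therefore exceeds $b\mu/(9(k+1))$, a contradiction.

*Probabilities.* Fix $e=uv$. By Lemma 1, the expected number of nodes $c$ with $\mathrm{gap}_c(u)\le2$ is bounded by a constant. For each $c$, the values $1/\mu$ in its calls sum to $O(k^2/\kappa)$.

Apply (17) conditionally on the earlier barriers and on the shifts for $\rho$. Then take expectations and use (20) inductively for the at most $k^2$ barriers $B_{ij}$. We obtain

$$\Pr[e\in B(J,\kappa)]\le\frac{M\bar x_e}{\kappa}+O\Big(\frac{k^2}{\kappa}\Big)\big(k^{29}+k^{-5}k^2\alpha\big)\bar x_e=O(k^{31})\frac{\bar x_e}{\kappa}\le\frac{\alpha\bar x_e}{\kappa}.$$

There are $O(nk^4)$ calls in the whole run. The total probability of aborting is thus $O(n^2k^6/N)\le1/8$. $\square$

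**Remark 1.** The earlier barriers serve only to interpolate between centers. They enter the last estimate through the term $O(\alpha/k)$. This contraction keeps the loss from compounding across scales.

**Remark 2.** It suffices to draw shifts and offsets with polynomially many bits. Rounding the shifts increases $a$ in Lemma 1 by an exponentially small amount. Rounding the offsets changes $\psi$ by an exponentially small amount, because all ramp widths are at least inverse polynomial. The slack in our estimates absorbs both changes.

### 3.7. Separation Problem

*Proof of Theorem 2.* For the fixed class of pairs, put

$$\mathrm{cost}(S)=w(S)+\sum_{f:\ \mathrm{dist}_S(s_f,t_f)\le L_f}\varpi_f.$$

We first describe an oracle. Given a point $(x,q)$, it returns either a violated inequality valid for $\mathcal P$, or a set $S$ with $\mathrm{cost}(S)\le\mathrm{obj}(x,q)$.

The oracle checks (1)–(3) and runs Proposition 4. If all barriers are returned, it forms the set $S$ of Proposition 1. That value of $\kappa$ is at least $\epsilon/(200k\beta)\ge1/N$. By (20), the probability that $S$ is formed and contains $e$ is at most $(1+k\alpha)\bar x_e/\kappa\le\Gamma\bar x_e$.

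There are three ways to fail:

- The run aborts, with probability at most $1/8$.
- $S$ contains an edge with $x_e<1/N$, with probability at most $n^2\Gamma/N\le1/8$.
- The other edges of $S$ cost more than $4\Gamma\sum_ew_ex_e$, with probability at most $1/4$ by Markov's inequality.

By Proposition 1, the penalty term of $\mathrm{cost}(S)$ is always at most the second term of (4). A run therefore succeeds with probability at least $1/2$. Success can be checked, and we repeat until it occurs.

Now keep an incumbent set, initially empty, and let $z$ be its cost. While $z>0$, apply the ellipsoid method to $\mathcal P\cap\{\mathrm{obj}\le z/2\}$. This polytope has polynomial facet complexity, so its emptiness can be decided with polynomially many separation queries (Grötschel, Lovász, and Schrijver 1988, Chapter 6).

At each query, check the objective bound and then call the oracle. If the oracle returns a set, its cost is at most $z/2$, and we restart with this incumbent. If all queries are answered by inequalities, the polytope is empty. There are polynomially many restarts, since the data are rational. The final set has cost at most $2\min_{\mathcal P}\mathrm{obj}$.

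Finally, take the union of the sets found for the $g$ classes. Evaluate each objective (4) at the integer point of $S^*$. The two properties of the lengths $\ell$ stated in Section 3.1 give the claimed inequality. $\square$

*Proof of Theorem 1.* Replace each pair of opposite arcs by an edge with their common length and cost. Apply Theorem 2 with $\varpi_f=c_f\bar\lambda_f$, and let $X$ contain both arcs of every edge of $S$. An uncaptured flow causes damage at most $\varpi_f$. Thus $z_0(X)$ is at most twice the left-hand side in Theorem 2.

Given $X^*$, let $S^*$ consist of the edges with a station in at least one direction. Then $w(S^*)\le w(X^*)$ and $d_{S^*}(s_f,t_f)\ge\xi_f(X^*)$. Every flow penalized on the right-hand side in Theorem 2 therefore contributes at least $c_f\xi_f(\emptyset)=\varpi_f/\lambda_f$ to $D_\epsilon(X^*)$. $\square$

**Remark 3.** The bound on the damage of $X$ holds whichever tolerated route the uncaptured drivers choose.

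## 4. Limits of the Guarantee

Chuzhoy and Khanna (2009) proved the following result, which also holds on acyclic graphs. Unless $\mathrm{NP}\subseteq\mathrm{ZPP}$, directed multicut cannot be approximated within $2^{\Omega(\log^{1-\delta}n)}$ for any fixed $\delta>0$. A short reduction transfers this to the EFCP.

**Proposition 5.** *Fix $0<\delta<1$ and a common rational tolerance $\lambda\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{ZPP}$, no polynomial-time algorithm guarantees $z_0(X)\le2^{\log^{1-\delta}n}\min z_\epsilon$ in either of these settings, even when $g=O(\log n)$:*

*(a) networks with one-way arcs, for any fixed $\epsilon\ge0$;*

*(b) two-way networks, for $\epsilon=0$.*

*Proof.* Number the nodes of an acyclic multicut instance topologically, and discard pairs that are already disconnected. Give arc $(i,j)$ length $j-i$ and its deletion cost as station cost. Choose the $c_f$ large enough that every solution within the stated ratio captures all flows. Every $s_f$–$t_f$ path has length $t_f-s_f$. Capturing all flows is therefore the same as finding a multicut, whatever the tolerance. This proves (a).

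For (b), add all reverse arcs. For each $f$, also add a two-way road from $s_f$ to $t_f$ through a new node, with total length $(t_f-s_f)/\lambda$ and zero station costs. No path between original nodes $i$ and $j$ is shorter than $|j-i|/\lambda$, so $\bar\lambda_f=t_f-s_f$.

All new roads can be equipped for free. The remaining tolerated routes are exactly the directed paths of the multicut instance. Both reductions have polynomial size, and the exponent $\delta$ in the cited result is arbitrary. $\square$

The pathcut model of Arslan, Jabali, and Laporte (2018) requires $u_f+\sum_{a\in P}x_a\ge1$ for every tolerated route $P$, where $u_f$ indicates that $f$ escapes. Its linear relaxation cannot replace ours. The next example is similar to the series-parallel gap examples of Baier et al. (2010).

**Proposition 6.** *For every fixed rational $\lambda>1$, there are two-way instances with one flow and $\min z_0=\Omega(n)$ in which the pathcut relaxation has value at most 2, even with tolerance $2\lambda$.*

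*Proof.* Connect $h\ge2$ sections in series between the origin and the destination. Each section has a direct road of length 1 and station cost 1. It also has a bypass of two roads, each of length $2\lambda$ and station cost $h$. Set $c_f=1$, and note that $n=2h+1$.

A route of length at most $2\lambda h$ uses at least $h/2$ direct roads. Hence $u_f=0$, with $x_a=2/h$ on the forward direct arcs and all other variables zero, is feasible and costs 2.

An integer solution of cost below $h$ captures the flow and has no station on a bypass. If it has $y$ stations, then $h+y(4\lambda-1)>\lambda h$, so $y=\Omega(h)$. $\square$

## 5. Conclusions

On two-way networks, a margin of $1+\epsilon$ in the tolerances changes the approximability of the EFCP. Without the margin, even the ratio $2^{\log^{1-\delta}n}$ is out of reach unless $\mathrm{NP}\subseteq\mathrm{ZPP}$. With a fixed margin, bounded tolerances and polynomially related length limits, a polylogarithmic ratio is achievable in expected polynomial time for any number of OD pairs. The result comes from inequalities that relate distance thresholds between different node pairs, which the pathcut relaxation lacks.

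The contribution is theoretical. The exponent 62 and the constants are far too large for direct use, and we have made no attempt to optimize them. It remains open whether the factor $g$ can be removed, whether the compact system (1)–(3) alone has a polylogarithmic gap under the same margin, and whether its inequalities help in branch-and-cut.
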